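\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mK}{\mathscr{K}}
\newcommand{\mT}{\mathscr{T}}
\newcommand{\mQ}{\mathscr{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sites}{\operatorname{sites}}

\title{Focused Width in Adversarial Fake Detection:\\ A Matching Bound for Unconditional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

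\begin{document}
\maketitle

\begin{abstract}
In the fake detection model of Mendelson, Paouris and Vershynin, an adversary sees a standard Gaussian vector in $\R^n$ and then adds to it an element of $r\mT$. Huang showed that the focused width $\we(\mT)$ can exceed the detectability radius $r(\mT)$ by a factor of order $\sqrt{\log n}$, the hypercube being an example.

We prove that no unconditional set, that is, no set invariant under coordinate sign changes, gives a separation of larger order: for all such sets,
\[
\we(\mT)\le C\sqrt{\log n}\;r(\mT).
\]
It follows that $\sqrt{\log n}$ is the optimal order of dilation in the two-summand version of Talagrand's convexity problem for unconditional sets and symmetric convex subsets. For subsets of $\mathbb{C}^n$ that are invariant under coordinate phases, we show that the separation is at most $C\sqrt{\log\log n}$.
\end{abstract}

\section{Introduction}

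An adversary who sees a sample before corrupting it can hide much larger perturbations than one who must commit in advance. Mendelson, Paouris and Vershynin~\cite{MPV} and Smirnov~\cite{Smirnov} studied this effect for Gaussian data. The genuine sample is $X\sim N(0,I_n)$, and the fake one is $X+rt(X)$, where the trick $t(X)$ is taken from a known nonempty set $\mT\subset\R^n$.

Let $\gamma_n$ be the standard Gaussian measure. A scale $r>0$ is \emph{detectable} if some measurable acceptance region $\mA$ satisfies
\begin{equation}\label{eq:detectable}
\gamma_n(\mA)\ge0.9,\qquad \gamma_n(\mA-r\mT)\le0.1.
\end{equation}
The \textbf{\textit{detectability radius}} $r(\mT)$ is the supremum of the scales that are not detectable. The geometric parameter proposed for it in~\cite{MPV} is the \textbf{\textit{focused width}}.

\begin{definition}
For $\mT\subset\R^n$ and $g\sim N(0,I_n)$, let
\[
\we(\mT)=\inf\big\{\E\|g\|:\ \|\cdot\|\text{ is a seminorm with }\|t\|\ge1\text{ for all }t\in\mT\big\}.
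\]
\end{definition}

The definition in~\cite{MPV} uses symmetric sets of detecting directions. Passing to their support functions gives the form above.

For origin-symmetric $\mT$ one has $r(\mT)\lesssim\we(\mT)$, and the reverse inequality was conjectured in~\cite{MPV}. Huang~\cite{Huang} disproved it. For the hypercube $\mQ_n=\{-1,1\}^n$, and for every symmetric set between $\mQ_n$ and the odd integer grid, the focused width equals $\sqrt{2/\pi}$, while the periodic region
\begin{equation}\label{eq:periodic}
\mA_r=\Big\{x:\ \sum_{i=1}^n\cos(\pi x_i/r)>0\Big\}
\end{equation}
detects all scales above $C/\sqrt{\log n}$. These particular sets cannot give more, because Smirnov~\cite{Smirnov} had shown that $r(\mQ_n)\gtrsim1/\sqrt{\log n}$.

We ask whether another set with the sign symmetries of the hypercube can do better. Call $\mT$ \emph{unconditional} if $(\pm t_1,\dots,\pm t_n)\in\mT$ for all $t\in\mT$ and all choices of signs. This class contains the hypercube, the odd integer grid, the sparse attacks of~\cite{Smirnov} and the highly symmetric sets of~\cite{MPV}. It places no restriction on the supports or the magnitudes of the tricks. Our main result says that the answer is no.

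\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $n\ge2$, let $\mT\subset\R^n$ be nonempty and unconditional, and let $0<r\le c_\delta\we(\mT)/\sqrt{\log n}$. Then there are a finite set $\mT_0\subset\mT$ and standard Gaussian vectors $X,X'$ such that
\[
\Prob\{X'-X\in r\mT_0\}\ge1-\delta.
\]
Consequently, with a universal constant $C$,
\[
\we(\mT)\le C\sqrt{\log n}\;r(\mT).
\]
\end{theorem}

Together with~\cite{Huang}, this shows that the worst ratio $\we(\mT)/r(\mT)$ over unconditional sets has order exactly $\sqrt{\log n}$.

The one-dimensional coupling of~\cite{Smirnov} (see also Liu, Sah and Sawhney~\cite{LSS}) gives the weaker factor $\log n$: one applies it in each coordinate to a trick with $\|t\|_\infty\lesssim\sqrt{\log n}/\we(\mT)$. An adversary who fixes the magnitudes $|t_i|$ in advance cannot improve on this. Indeed, let $\mT$ consist of the vectors in $\{-1,0,1\}^n$ with $\lceil\sqrt n\rceil$ nonzero entries. Jensen's inequality, conditionally on the positions and signs of the largest coordinates of $g$, gives $\we(\mT)\gtrsim\sqrt{\log n}$. Yet any fixed support is detected at scale $C/\sqrt{\log n}$. So the magnitudes must be chosen from the sample, and this choice must itself stay hidden.

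Theorem~\ref{thm:main} has a geometric form. Talagrand~\cite{Talagrand} asked whether a bounded number of Minkowski summands of a set of large Gaussian measure must contain a large convex set. He showed that two summands do not suffice, even after a bounded dilation. Hua, Song and Tudose~\cite{HST} proved that three summands and a bounded dilation do suffice. For unconditional sets we find the dilation needed with two.

\begin{corollary}\label{cor:sum}
Let $n\ge2$ and let $\mA\subset\R^n$ be unconditional with $\gamma_n(\mA)\ge2/3$. Then $C\sqrt{\log n}\,(\mA+\mA)$ contains a symmetric convex set of Gaussian measure at least $1/2$. The order $\sqrt{\log n}$ in this statement cannot be reduced.
\end{corollary}

We prove these results in Section~\ref{sec:main}. The proof has three ingredients. The first uses the Park--Pham theorem~\cite{PP,PV} to find a trick whose large coordinates fall on randomly prescribed positions. The second is a family of one-dimensional couplings. These two handle the smallest and the largest coordinates of the trick. A coordinate of intermediate size can be moved only after its law is slightly biased, in a way that depends on the exact value of $|t_i|$. The third and main ingredient is a masking lemma. It shows that a sparse random set of free coordinates can conceal such biases, even when the biases are chosen after the free set has been seen.

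The test~\eqref{eq:periodic} relies on each coordinate having only two directions in which to move. In Section~\ref{sec:complex} we replace signs by complex phases and show that the separation drops to at most $C\sqrt{\log\log n}$.

\section{Proof of Main Result}\label{sec:main}

The letters $C,c$ denote positive universal constants. Unless stated otherwise, $n$ is sufficiently large.

\subsection{Choosing the Trick}

We use the non-uniform version of the Park--Pham theorem, due to Park and Vondr\'ak~\cite[Theorem~1]{PV}. Applying it to $m$ independent samples gives the following form.

\begin{fact}[\cite{PP,PV}]\label{f:PP}
There is a universal constant $K$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, each of size at most $\ell$, where $\ell\ge2$. Give each element $e$ a weight $q_e\in(0,1/2]$. Call $\mathcal G$ a \emph{cheap cover} if every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{G\in\mathcal G}\prod_{e\in G}q_e\le1/2$. Let $m\ge1$ be an integer, and let $W$ contain each $e$ independently with probability at least $1-\ell^{-Kmq_e}$. If $\mathcal F$ has no cheap cover, then $W$ contains a member of $\mathcal F$ with probability at least $1-2^{-m}$.
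\end{fact}

\begin{fact}\label{f:convex}
There is a universal $C_0$ such that $\we(\mT)\le C_0$ whenever $\mT$ is disjoint from a symmetric convex set $\mK$ with $\gamma_n(\mK)\ge1/3$.
\end{fact}

\begin{proof}
The set $\mK$ contains a centered ball of radius $c$, since otherwise it lies in a thin slab. Its gauge is therefore a $1/c$-Lipschitz seminorm. The gauge is at least $1$ on $\mT$, and is at most $1$ with probability at least $1/3$. Gaussian concentration bounds its mean.
\end{proof}

\begin{lemma}\label{lm:select}
Let $\we(\mT)>C_0$, let $a\ge2$, and let $m\ge1$ be an integer. Let $\cJ$ be a finite family of disjoint intervals in $(a,\infty)$ that covers $(a,2\sqrt{\log n}]$. Put
\[
a_J=\inf J,\qquad q_J=2e^{-a_J^2/2}.
\]
Let $W\subset[n]\times\cJ$ contain each $(i,J)$ independently with probability at least $1-n^{-Kmq_J}$. Then, with probability at least $1-2^{-m}$, some $t\in\mT$ is \emph{compatible} with $W$: for each $i$, either $|t_i|\le a$, or $|t_i|\in J$ for some $(i,J)\in W$.

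The conclusion remains true if, for a subfamily $\cJ'\subset\cJ$ and each $i$, the events $\{(i,J)\in W\}$, $J\in\cJ'$, are made mutually exclusive, keeping their probabilities and all other independence.
\end{lemma}

\begin{proof}
Let $\mT'$ be the part of $\mT$ in the cube $\{\|x\|_\infty\le2\sqrt{\log n}\}$. Let $\mathcal F$ consist of the sets $\{(i,J):|t_i|\in J\}$, $t\in\mT'$, and give $(i,J)$ the weight $q_J$. Suppose that $\mathcal F$ has a cheap cover $\mathcal G$. We may assume that each $G\in\mathcal G$ lies in a member of $\mathcal F$, so that it uses each index $i$ at most once. The function
\[
\Phi(x)=\sum_{G\in\mathcal G}\ \prod_{(i,J)\in G}\frac{\cosh(a_Jx_i)}{\cosh(a_J^2)}
\]
is even and convex, and $\Phi\ge1$ on $\mT'$. Since $\E\cosh(a_Jg_i)=e^{a_J^2/2}$, we have $\E\Phi(g)\le1/2$. The intersection of $\{\Phi<1\}$ with the cube thus has measure at least $1/2-2/n$ and misses $\mT$. This contradicts Fact~\ref{f:convex}, so Fact~\ref{f:PP} applies with $\ell=n$.

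For the last assertion we change one index $i$ at a time, as in McDiarmid's coupling argument~\cite{McD}. Fix $W$ outside $\{i\}\times\cJ'$. Either a compatible trick already exists, or one exists exactly when $(i,J)\in W$ for some $J$ in a certain subfamily of $\cJ'$. The probability of this union is largest when the events are disjoint.
\end{proof}

\subsection{Moving One Coordinate}

Say that a law on $\R$ is \emph{$s$-movable with error $\alpha$} if there is an exchangeable pair $(\xi,\xi')$ with this marginal and $\Prob\{|\xi-\xi'|\ne s\}\le\alpha$. Write $\phi_L$ for the density of $N(0,L)$. The Gaussian case of the construction below appears in~\cite{Smirnov}; see also~\cite{LSS}.

\begin{lemma}\label{lm:move}
\begin{enumerate}
\item[(a)] If $s>0$ and $L\ge s^2\log n$, then $\phi_L$ is $s$-movable with error $3n^{-2}$.
\item[(b)] If $L/s^2$ exceeds a universal constant, there is a probability density $f\phi_L$ that is $s$-movable with error $0$, where the function $f$ has variation at most $e^{-L/s^2}$ on $\R$.
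\item[(c)] Let $\log\log n\le l\le2\sqrt{\log n}$, and let $J\subset(l,l+1]$ be an interval of length at most $e^{-l^2/8}$. There is a probability density $\psi_J\le C\phi_{44\log n}$ that is $s$-movable with error $3n^{-2}$ for every $s\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be an even density that is nonincreasing on $[0,\infty)$. For $x\in[-s/2,s/2)$, consider the path on $\mathbb Z$ with vertex masses $\psi_z=\psi(x+zs)$. For $z\ge1$ put the mass
\[
\psi_z-\psi_{z+1}+\psi_{z+2}-\cdots\ \ge0
\]
on the edge $\{z-1,z\}$, and proceed symmetrically on the negative side. At each vertex $z\ne0$ the two incident masses add up to $\psi_z$. At $0$ they fall short of $\psi_0$ by $\Delta(x)=\sum_z(-1)^z\psi_z$. If $\Delta(x)\ge0$, put this mass on a loop at $0$. Otherwise, shrink the two edges at $0$ proportionally by a total of $|\Delta(x)|$, and put the removed mass on loops at $\pm1$.

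Integrating over $x$ gives an exchangeable pair with marginal $\psi$ and error $\int_{-s/2}^{s/2}|\Delta|$. For the densities used below, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Delta(x)=\frac1s\sum_{z\text{ odd}}\widehat\psi\Big(\frac{\pi z}s\Big)e^{\mathrm i\pi zx/s},
\qquad
\int_{-s/2}^{s/2}|\Delta|\le\sum_{z\text{ odd}}\Big|\widehat\psi\Big(\frac{\pi z}s\Big)\Big|.
\end{equation}
Taking $\psi=\phi_L$ proves (a).

For (b), take $\psi=\phi_L$ and put $y=L/s^2$. For odd $z$ and $|\vartheta|\le\pi/2$ we have $|\cos z\vartheta|\le|z|\cos\vartheta$. So the terms $z=\pm1$ dominate in~\eqref{eq:poisson}. Thus $\Delta\ge0$ on $[-s/2,s/2]$, and $\Delta$ vanishes at the endpoints. Condition the pair on $\xi\ne\xi'$. It stays exchangeable, and its marginal is $f\phi_L$ with $f$ proportional to $1-\mathbf 1_{[-s/2,s/2]}\Delta/\phi_L$. On this interval,
\[
s|\Delta|+s^2|\Delta'|\le Ce^{-\pi^2y/2},\qquad 1/\phi_L+s|(1/\phi_L)'|\le C\sqrt L.
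\]
Hence the variation of $f$ is at most $C\sqrt y\,e^{-\pi^2y/2}\le e^{-y}$.

For (c), let $a_J=\inf J$ and $\kappa=\lceil16l^{-2}\log n\rceil+2$. Let $\psi_J$ be the density of a sum of $\kappa$ independent uniform variables on $[-a_J,a_J]$. For $s\in J$ and odd $z$,
\[
\Big|\frac{\sin(\pi za_J/s)}{\pi za_J/s}\Big|\le\min\Big\{\frac{s-a_J}{a_J},\frac1{|z|}\Big\}.
\]
Therefore $|\widehat\psi_J(\pi z/s)|\le e^{-(\kappa-2)l^2/8}z^{-2}\le n^{-2}z^{-2}$, and~\eqref{eq:poisson} bounds the error.

The variance $v=\kappa a_J^2/3$ lies between $5\log n$ and $11\log n$. The density $\psi_J$ is even and log-concave, so $\psi_J\le v^{-1/2}$. Its Laplace transform at $\vartheta$ is at most $e^{v\vartheta^2/2}$. By monotonicity and Chernoff's bound, $\psi_J(x)\le(2/|x|)e^{-x^2/(8v)}$. Together these give $\psi_J(x)\le2v^{-1/2}e^{-x^2/(8v)}\le C\phi_{44\log n}(x)$.
\end{proof}

\subsection{Masking Small Biases}

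Put $\varepsilon=\exp(-\log^{0.9}n)$.

\begin{lemma}\label{lm:mask}
Let $\cV$ be a set of at most $n^2$ sites. Let $R\subset\cV$ contain each $v$ independently with probability $\rho_v\in[1/n,\varepsilon]$. For each value of $R$ and each $v\notin R$, let $f_{R,v}$ be a probability density on $[0,1]$ with variation at most $\rho_v^2$. Then one can define $U\in[0,1]^{\cV}$ jointly with $R$ so that:
\begin{enumerate}
\item[(i)] given $R$ and $(U_v)_{v\in R}$, the variables $U_v$, $v\notin R$, are independent with densities $f_{R,v}$;
\item[(ii)] the law of $U$ is within $o(1)$ of the uniform law in total variation, where the $o(1)$ depends only on $n$.
\end{enumerate}
\end{lemma}

The dependence of $f_{R,v}$ on $R$ is arbitrary. We encode the biases by a sparse vector of bits and split $R$ into $k$ independent parts. Each part then carries one correction, which multiplies the relative entropy to an unbiased law by at most $\sqrt\varepsilon$.

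\paragraph{Notation.} Put
\[
d=n^4,\qquad k=\lceil\log^{0.2}n\rceil,\qquad b=\lceil\log^3n\rceil,\qquad\beta=\varepsilon^{3/4}.
\]
Define $\rho_v^*$ by $(1-\rho_v^*)^k=1-\rho_v$, so that $\rho_v^*\ge\rho_v/k$. Let $E=\cV\times[d]$, so $|E|\le n^6$, and let $\lambda_e=\rho_v^2/d$ for $e=(v,l)$. We identify subsets of $E$ with elements of $\mathbb F_2^E$, and $+$ denotes addition in this group. The projection of $V\subset E$ to $\cV$ is written $\sites(V)$.

For $h:E\to[0,\infty)$, let $B[h]$ be the law of the parities of independent Poisson variables with means $h_e$. Thus $B[h]*B[h']=B[h+h']$. Write $B_u=B[u\lambda]$. We always assume $u\ge1$ and $(6b+1)u\le e^{\sqrt{\log n}}$. In particular $u=\varepsilon^{-o(1)}$. If $\lambda\le h\le u\lambda$, each bit of $B[h]$ equals $1$ with a probability between $n^{-7}$ and $u\lambda_e$.

We write $\Ent$, $\I$ and $\D$ for entropy, mutual information and relative entropy, and $\kl$ for the relative entropy of two Bernoulli laws. The symbol $\D(A\mid\omega\,\|\,Q)$ stands for the mean over $\omega$ of the relative entropy of the law of $A$ given $\omega$ with respect to $Q$. Here $Q$ may depend on $\omega$.

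The proof of Lemma~\ref{lm:mask} rests on five facts. The first concerns product laws.

\begin{fact}\label{f:product}
There is $\eta=c/\log n$ such that, for $\lambda\le h\le u\lambda$, $h'\ge h$ and every law $P$,
\begin{equation}\label{eq:sdpi}
\D(P*B[h']\,\|\,B[h+h'])\le(1-2\eta)\,\D(P\,\|\,B[h]).
\end{equation}
Moreover, for jointly defined random sets $A,A'$ and $1\le u'\le e^{\sqrt{\log n}}$,
\begin{equation}\label{eq:edit}
\D(A'\,\|\,B_{u'})\le\D(A\,\|\,B_{u'})+C\log n\cdot\E|A+A'|+n^{-40}.
\end{equation}
\end{fact}

\begin{proof}
By data processing we may take $h'=h$. It suffices to treat one bit: in the chain rule for the output, conditioning on the previous inputs instead of the previous outputs only increases each term. Let $x$ be the reference probability of the bit and $x'$ its probability under $P$. The output probabilities are $y=2x(1-x)$ and $y'=x'(1-x)+x(1-x')$. The chain rule and Pinsker's inequality give
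\[
\kl(x'\|x)-\kl(y'\|y)\ge y'\kl\Big(\frac{x'(1-x)}{y'}\Big\|\frac12\Big)\ge\frac{(x'-x)^2}{2(x'+x)}.
\]
If $x'\le2x$, then $\kl(x'\|x)\le2(x'-x)^2/x$. If $x'>2x$, then $\kl(x'\|x)\le x'\log(1/x)$. In both cases $\kl(x'\|x)\le C\log n\cdot(x'-x)^2/(x'+x)$, which proves~\eqref{eq:sdpi}.

Changing one bit of $A$ changes $\log B_{u'}(A)$ by at most $7\log n$. Also $|\Ent(A)-\Ent(A')|\le\Ent(A+A')$. The last entropy is at most the cross entropy against independent Bernoulli$(n^{-50})$ bits, hence at most $50\log n\cdot\E|A+A'|+2n^{-44}$. This proves~\eqref{eq:edit}.
\end{proof}

Call a law $\pi$ on $\mathbb F_2^E$ \emph{$u$-contracting} if every point has mass at least $n^{-7|E|}$ and
\[
\D(P*B_{3u}\,\|\,\pi*B_{3u})\le(1-\eta)\,\D(P\,\|\,\pi)\quad\text{for all }P.
\]
The first condition implies $\D(P\|\pi)\le n^7$ for all $P$.

The second fact produces contracting laws by revealing a little information. It uses the convex envelope description of strong data processing constants from~\cite{AGKN}, and is in the spirit of Austin's decomposition of a measure into concentrated pieces~\cite{Austin}.

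\begin{fact}\label{f:pin}
Let a finite-valued variable $\theta$ determine $V\subset E$ and $h$ with $\lambda\le h\le u\lambda$. Let $M$ have law $B[h]$ given $\theta$, and put $N=V+M$. There is a finite-valued $\omega$, independent of $M$ given $\theta$, such that each conditional law $\pi_\omega$ of $N$ given $\omega$ is $u$-contracting, and
\[
\I(\theta;\omega)\le\eta^{-1}\D(N\,\|\,B_u).
\]
\end{fact}

\begin{proof}
Let $Z_1\sim B_u$ be independent. For a law $\mu$ of $\theta$, let $\mu\Gamma$ be the resulting law of $N+Z_1$. Among all $\omega$ generated from $\theta$, choose one that minimizes
\[
\Ent(N+Z_1\mid\omega)-(1-\eta)\Ent(\theta\mid\omega).
\]
This amounts to evaluating the convex envelope of a continuous function on a simplex, so a finite-valued minimizer exists. Comparing with a constant $\omega$ and then using~\eqref{eq:sdpi}, we get
\begin{align*}
(1-\eta)\I(\theta;\omega)\le\I(N+Z_1;\omega)&\le\D(N+Z_1\mid\omega\,\|\,B_{2u})\\
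&\le(1-2\eta)\big(\D(N\|B_u)+\I(N;\omega)\big).
\end{align*}
Since $\I(N;\omega)\le\I(\theta;\omega)$, the information bound follows.

Let $\mu$ be the law of $\theta$ given a value of $\omega$, and let $\nu\ll\mu$. For small $s>0$ write $\mu=s\nu+(1-s)\nu_s$. This further splitting cannot lower the minimum, so
\[
s\,\D(\nu\Gamma\|\mu\Gamma)\le(1-\eta)\big(s\,\D(\nu\|\mu)+(1-s)\D(\nu_s\|\mu)\big).
\]
As $\D(\nu_s\|\mu)=O(s^2)$, letting $s\to0$ gives
\begin{equation}\label{eq:piece}
\D(\nu\Gamma\|\mu\Gamma)\le(1-\eta)\D(\nu\|\mu).
\end{equation}

Now let $\pi$ be the law of $N$ under $\mu$. It is a mixture of translates of laws $B[h]$, so the bound on point masses holds. Draw $N'\sim P$, and then draw $\theta'$ from the posterior law of $\theta$ given $N=N'$, with prior $\mu$. Let $\nu$ be the law of $\theta'$, let $V,h$ be determined by $\theta'$, and put $M'=N'+V$. By the chain rule,
\[
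\D(P\|\pi)=\D(\nu\|\mu)+\D(M'\mid\theta'\,\|\,B[h]).
\]
Given $\theta'$, write a fresh sample of $B_{3u}$ as a sum of independent terms $M''\sim B[h]$, $Z_1\sim B_u$ and $Z_0\sim B[2u\lambda-h]$. Then $P*B_{3u}$ is the law of
\[
(V+M''+Z_1)+(M'+Z_0).
\]
The first bracket has law $\nu\Gamma$, and the two brackets are independent given $\theta'$. Since $\pi*B_{3u}=\mu\Gamma*B_{2u}$, data processing and convexity give
\[
\D(P*B_{3u}\|\pi*B_{3u})\le\D(\nu\Gamma\|\mu\Gamma)+\D(M'+Z_0\mid\theta'\,\|\,B_{2u}).
\]
Apply~\eqref{eq:piece} to the first term and~\eqref{eq:sdpi} to the second.
\end{proof}

The third fact moves a deviation from a contracting law into added noise. The iteration resembles the proximal sampler; see~\cite{CCSW}.

\begin{fact}\label{f:absorb}
Let $\pi$ be $u$-contracting, let $A_0$ be any random set, and let $Z\sim B_{3bu}$ be independent of it. On an enlarged probability space, $A_0+Z=A+Z'$, where
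\[
\D(A\mid Z'\,\|\,\pi)\le e^{-c\log^2n},\qquad
\D\big((A,Z')\,\|\,\pi\otimes B_{3bu}\big)\le\D(A_0\|\pi).
\]
\end{fact}

\begin{proof}
Write $Z=Z_1+\dots+Z_b$ with independent $Z_i\sim B_{3u}$. For $i=1,\dots,b$, draw $(A_i,Z_i')$ from $\pi\otimes B_{3u}$ conditioned to have sum $A_{i-1}+Z_i$. Put $d_i=\D(A_i\mid Z'_{\le i}\,\|\,\pi)$. The chain rule and the contraction property give
\[
d_i+\D(Z_i'\mid Z'_{<i}\,\|\,B_{3u})=\D(A_{i-1}+Z_i\mid Z'_{<i}\,\|\,\pi*B_{3u})\le(1-\eta)d_{i-1}.
\]
Take $A=A_b$ and $Z'=\sum_iZ_i'$. The first claim follows from $d_b\le(1-\eta)^bn^7$. The second follows by summing over $i$ and using data processing.
\end{proof}

The fourth fact completes a contracting law to a product law by adding a fixed set and a sparse independent set.

\begin{fact}\label{f:complete}
Let $\pi$ be $u$-contracting. Put $u'=(3b+1)u$ and $p_e=u'\lambda_e$. There are a fixed set $F\subset E$ and jointly defined random sets $Y\subset E$ and $S\subset\cV$ such that:
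\begin{enumerate}
\item[(a)] if $A\sim\pi$ is independent of $Y$, the law of $A+F+Y$ is within $Cn^{-100}$ of $B_{u'}$ in total variation;
\item[(b)] $\pi\{A_e\ne F_e\}\le2p_e$ for every $e$;
\item[(c)] with probability at least $1-n^{-100}$, the set $Y$ has at most $\log n$ points over each site;
\item[(d)] $S$ contains each $v$ independently with probability $\beta\rho_v^*$, and $\sites(Y)\subset S$ with probability at least $1-1/\log n$.
\end{enumerate}
\end{fact}

\begin{proof}
Apply Fact~\ref{f:absorb} with $A_0\sim B_u$, so that $W=A+Z'$ has law $B_{u'}$. Call a value of $Z'$ good if the law of $A$ given this value is within $n^{-100}$ of $\pi$ in total variation. By the inequalities of Pinsker and Markov, $Z'$ is good with probability at least $1-n^{-100}$. Let $F=\{e:\pi\{A_e=1\}>1/2\}$, and let $Y$ have the law of $Z'+F$ conditioned on $Z'$ being good. This gives (a).

The sum of two independent bits, one of which has mean $\alpha$, equals $1$ with probability at least $\min\{\alpha,1-\alpha\}$. So (a) gives $\pi\{A_e\ne F_e\}\le p_e+Cn^{-100}$. This proves (b), and also $\Prob\{A_e\ne F_e\mid Z'\}\le2p_e$ for good $Z'$.

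Fix a nonempty $G\subset E$. If $e\in Z'+F$, then $W_e=1$ exactly when $A_e=F_e$. Hence, when $Z'$ is good and $G\subset Z'+F$, Jensen's inequality gives
\[
\E\Big[\prod_{e\in G}p_e^{-W_e}\,\Big|\,Z'\Big]\ge\prod_{e\in G}p_e^{-(1-2p_e)}.
\]
The unconditional expectation is at most $2^{|G|}$. Therefore
\begin{equation}\label{eq:spread}
\Prob\{G\subset Y\}\le\prod_{e\in G}4p_e.
\end{equation}
The numbers $4p_e$ over a site $v$ add up to $4u'\rho_v^2\le\varepsilon$. So the probability that some site carries at least $\lceil\log n\rceil$ points is at most $n^2\varepsilon^{\log n}$, which proves (c).

Let $S$ have the law in (d). By Strassen's theorem~\cite{Strassen}, the least value of $\Prob\{\sites(Y)\not\subset S\}$ over all couplings is the maximum of
\[
\Prob\{\sites(Y)\in\mathcal F\}-\Prob\{S\in\mathcal F\}
\]
over increasing families $\mathcal F$. Give $v$ the weight $q_v=4u'\rho_v^2\log n$. A cheap cover does not contain the empty set. So if $\mathcal F$ has one, the first probability is at most $1/\log n$, by~\eqref{eq:spread} and a union bound. Otherwise, apply Fact~\ref{f:PP} with $\ell=n^2$ and $m=\lceil\log n\rceil$. This is allowed because $\beta\rho_v^*\ge2Kmq_v\log n$. The second probability is then at least $1-1/\log n$. This proves (d).
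\end{proof}

The last fact is the correction step.

\begin{fact}\label{f:step}
In the setting of Fact~\ref{f:pin}, suppose that $\theta$ also determines a set $R^*\subset\cV$ which contains each $v$ independently with probability $\rho_v^*$. Then there is $V'\subset E$, independent of $M$ given $\theta$, such that
\[
\Prob\{\sites(V')\not\subset\sites(V)\cup R^*\}\le1/\log n
\]
and, for an independent $Z\sim B_{3bu}$,
\[
\D\big(V'+M+Z\,\|\,B_{(6b+1)u}\big)\le\sqrt\varepsilon\;\D(N\mid R^*\,\|\,B_u)+n^{-30}.
\]
\end{fact}

\begin{proof}
Put $D=\D(N\mid R^*\,\|\,B_u)=\D(N\|B_u)+\I(R^*;N)$, and take $\omega$ from Fact~\ref{f:pin}. Both $\I(R^*;\omega\mid N)$ and $\I(N;\omega)$ are at most $\I(\theta;\omega)$. Hence
\begin{equation}\label{eq:info}
\I(R^*;N,\omega)\le CD\log n,\qquad\D(N\mid\omega\,\|\,B_u)\le CD\log n.
\end{equation}
For each value of $\omega$, apply Fact~\ref{f:complete} to $\pi_\omega$. We obtain $F=F(\omega)$ and a joint law for $(Y,S)$.

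\emph{Step 1: placing $S$ almost inside $R^*$.} Order the sites and put
\[
x_v=\Prob\{v\in R^*\mid\omega,R^*_{<v}\},\qquad x_v'=\Prob\{v\in R^*\mid\omega,N,R^*_{<v}\}.
\]
We generate $S$ with fresh coins. If $x_v\ge\rho_v^*/2$, include $v$ with probability $\alpha_v=\beta\rho_v^*/x_v\le2\beta$ when $v\in R^*$, and omit it when $v\notin R^*$. If $x_v<\rho_v^*/2$, include $v$ with probability $\beta\rho_v^*$ in either case. Given $\omega$, the set $S$ has exactly the law in Fact~\ref{f:complete}(d).

Apply the chain rule to $\I(S;N\mid\omega)$, conditioning the term of $v$ also on $R^*_{<v}$. A site of the second kind contributes $0$. A site of the first kind contributes $\kl(\alpha_vx_v'\|\alpha_vx_v)$, which is at most $\alpha_v\kl(x_v'\|x_v)$ by convexity. Thus
\begin{equation}\label{eq:weak}
\I(S;N\mid\omega)\le2\beta\,\I(R^*;N\mid\omega)\le C\beta D\log n.
\end{equation}
Since $\kl(x\|\rho)\ge\rho/8$ for $x\le\rho/2$, we also have
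\begin{equation}\label{eq:outside}
\E|S\setminus R^*|\le\sum_v\beta\rho_v^*\,\Prob\{x_v<\rho_v^*/2\}\le8\beta\,\I(R^*;\omega)\le C\beta D\log n.
\end{equation}
Now draw $Y$ from its conditional law given $(\omega,S)$.

\emph{Step 2: the ideal correction $F+Y$.} Conditionally on $(\omega,Y)$, apply Fact~\ref{f:absorb} with $A_0=N$ and $\pi=\pi_\omega$. Then
\[
N+F+Y+Z=(A+F+Y)+Z'.
\]
By Pinsker's inequality, the law of $A$ given $(\omega,Y)$ is within $n^{-100}$ of $\pi_\omega$. By Fact~\ref{f:complete}(a), the law of the bracket is within $Cn^{-100}$ of $B_{u'}$. By~\eqref{eq:edit}, its relative entropy to $B_{u'}$ is at most $2n^{-40}$. Moreover,
\[
\D(Z'\mid A,Y,\omega\,\|\,B_{3bu})\le\D(N\mid Y,\omega\,\|\,\pi_\omega)=\I(Y;N\mid\omega)\le\I(S;N\mid\omega).
\]
The chain rule, data processing and~\eqref{eq:weak} now give
\begin{equation}\label{eq:ideal}
\D\big(N+F+Y+Z\,\|\,B_{(6b+1)u}\big)\le C\beta D\log n+2n^{-40}.
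\end{equation}

\emph{Step 3: removing forbidden points.} Let $Y'$ be $Y$ without its points over $S\setminus R^*$, and put
\[
V'=(V\setminus F)+Y'.
\]
This set was generated from $\theta$ and fresh randomness only. The claim about its sites follows from Fact~\ref{f:complete}(d). It differs from $V+F+Y$ only within $(F\setminus V)\cup(Y\setminus Y')$.

By Fact~\ref{f:complete}(c) and~\eqref{eq:outside}, $\E|Y\setminus Y'|\le C\beta D\log^2n+n^{-90}$. Given a value of $\theta$ with $e\notin V$, we have $N_e=0$ with probability at least $1/2$. So Fact~\ref{f:complete}(b) gives $\Prob\{e\notin V\mid\omega\}\le4p_e\le\beta$ for $e\in F$. Relative entropy to a product law is at least the sum of the relative entropies of the marginals, and each $e\in F$ contributes at least $1$. Hence $|F|\le\D(\pi_\omega\|B_u)$, and~\eqref{eq:info} gives $\E|F\setminus V|\le C\beta D\log n$.

By~\eqref{eq:edit} and~\eqref{eq:ideal}, the relative entropy to be bounded is at most $C\beta D\log^3n+n^{-30}$. Finally, $C\beta\log^3n\le\sqrt\varepsilon$.
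\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:mask}]
Write $R=R_1\cup\dots\cup R_k$, where the $R_j$ are independent and each contains every $v$ independently with probability $\rho_v^*$. Put
\[
u_j=5(6b+1)^j,\qquad u_j^\circ=3b\sum_{i<j}u_i,\qquad\tau_v=(3+u_k^\circ)\rho_v^2.
\]
Then $5+u_j^\circ\le u_j\le e^{\sqrt{\log n}}$ for $j\le k$, and $e^{\tau_v}\le2$. Split $[0,1]$ into equal intervals $\Omega_1,\dots,\Omega_d$. Set $f_{R,v}=1$ for $v\in R$, and define
\[
h_R(v,l)=3\lambda_{(v,l)}+e^{\tau_v}\int_{\Omega_l}(f_{R,v}-1).
\]
Since $|f_{R,v}-1|\le\rho_v^2$, we have $\lambda\le h_R\le5\lambda$.

We construct $(V_j,M_j)$ so that $M_j$ has law $B[h_R+u_j^\circ\lambda]$ given $\theta_j=(R_1,\dots,R_k,V_j)$. Start with $V_0=\emptyset$. To pass from $j$ to $j+1$, condition on $R_{j+2},\dots,R_k$ and apply Fact~\ref{f:step} with $\theta=\theta_j$, $R^*=R_{j+1}$ and $u=u_j$. Put $V_{j+1}=V'$ and $M_{j+1}=M_j+Z$. Averaging over the conditioning, we see that
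\[
D_j=\D(V_j+M_j\mid R_{j+1},\dots,R_k\,\|\,B_{u_j})
\]
satisfies $D_{j+1}\le\sqrt\varepsilon D_j+n^{-30}$. As $D_0\le n^7$ and $\varepsilon^{k/2}\le\exp(-\frac12\log^{1.1}n)$, we get $D_k=o(1)$.

Let $V$ be the part of $V_k$ over $R$. Then $V=V_k$ with probability at least $1-k/\log n$. By Pinsker's inequality, the law of $N=V+M_k$ is within $o(1)$ of $B_{u_k}$.

We decode each site independently. If $(v,l)$ is the only point of $N$ over $v$, draw $U_v$ uniformly from $\Omega_l$. If $N$ has no point or several points over $v$, draw $U_v$ uniformly from $[0,1]$. By symmetry this maps $B_{u_k}$ to the uniform law, which proves (ii).

Given $(R,V)$, the variables $U_v$ are independent, and for $v\notin R$ only $M_k$ enters. The Poisson means over $v$ add up to $\tau_v$. The counts over $v$ differ from their parities with probability at most $1/d$. If we decoded the counts instead, the probability of $\Omega_l$ would be
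\[
e^{-\tau_v}\Big(\frac{\tau_v}d+e^{\tau_v}\int_{\Omega_l}(f_{R,v}-1)\Big)+\frac{1-\tau_ve^{-\tau_v}}d=\int_{\Omega_l}f_{R,v}.
\]
Averaging $f_{R,v}$ on each $\Omega_l$ changes it by at most $1/d$ in $L^1$. So the conditional law of $U_v$ is within $2/d$ of $f_{R,v}$. Replace these conditional laws by the exact ones. Then (i) holds, and the law of $U$ changes by at most $2n^2/d=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The Euclidean norm shows that $\inf_{t\in\mT}\|t\|_2\le\sqrt n/\we(\mT)$. So if $n$ is bounded in terms of $\delta$ and $c_\delta$ is small, some $t\in\mT$ has $r\|t\|_2\le\delta$. A maximal coupling of $g+rt$ with a standard Gaussian vector then suffices.

Let $n$ be large in terms of $\delta$. We will define $\sigma\le C_\delta\sqrt{\log n}$, not depending on $\mT$. By homogeneity, applied to $\sigma r\mT$, it is enough to prove the following. If $\we(\mT)>C_0$, then two vectors with law $N(0,\sigma^2I_n)$ can be coupled so that their difference lies in a finite subset of $\mT$ with probability at least $1-\delta$.

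\emph{Step 1: the choice of the trick.} Put $m=\lceil\log_2(2/\delta)\rceil$. Fix $j_0=j_0(\delta)\ge1$ such that
\begin{equation}\label{eq:j0}
8^{-j}\ge2Km\exp(-4^{j-1}/2)\qquad\text{for all }j>j_0,
\end{equation}
and choose $j_1$ with $\log\log n\le2^{j_1}<2\log\log n$. Put $a=2^{j_0}$. The family $\cJ$ consists of two kinds of intervals.

The \emph{middle} intervals are $J_j=(2^{j-1},2^j]$ for $j_0<j\le j_1$. Let $\cV=[n]\times\{j_0+1,\dots,j_1\}$, and let $R\subset\cV$ contain each $(i,j)$ independently with probability
\[
\rho_j=n^{-8^{-j}}\in[1/n,\varepsilon].
\]

The \emph{large} intervals are obtained by cutting $(l,l+1]$ into $\lceil e^{l^2/8}\rceil$ equal parts, for each integer $l$ with $2^{j_1}\le l\le2\sqrt{\log n}$. For large $J$ put $w_J=Kmq_J\log n$. Then
\[
\sum_Jw_J\le Cm\log n\sum_{l\ge\log\log n}e^{-3l^2/8}=o(1).
\]
Let $\zeta_1,\dots,\zeta_n$ be independent labels, independent of $R$. Each equals $J$ with probability $w_J$ and is blank otherwise.

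Let $W$ consist of the pairs $(i,J_j)$ with $(i,j)\notin R$ and the pairs $(i,\zeta_i)$ with $\zeta_i$ not blank. By~\eqref{eq:j0}, Lemma~\ref{lm:select} applies. So with probability at least $1-\delta/2$ there is a compatible trick $t=t(\zeta,R)\in\mT$. If there is none, put $t=0$. The vector $t$ takes finitely many values.

\emph{Step 2: the sample.} We build the sample as a sum
\[
X=X^{\mathrm{small}}+X^{\mathrm{large}}+\sum_{j_0<j\le j_1}X^{(j)}.
\]
Let $X^{\mathrm{small}}\sim N(0,a^2\log n\cdot I_n)$ be independent of everything else.

By Lemma~\ref{lm:move}(c), there is a probability density $\psi_{\mathrm{blank}}$ with
\[
\phi_{44\log n}=\sum_Jw_J\psi_J+\Big(1-\sum_Jw_J\Big)\psi_{\mathrm{blank}}.
\]
Draw each $X_i^{\mathrm{large}}$ from $\psi_{\zeta_i}$, using fresh randomness. Then $X^{\mathrm{large}}\sim N(0,44\log n\cdot I_n)$.

Put $L_j=2^{1-j}\log n$. If $|t_i|\in J_j$, then $(i,j)\notin R$. In this case Lemma~\ref{lm:move}(b) gives a $|t_i|$-movable density $f\phi_{L_j}$, where $f$ has variation at most $\exp(-L_j/4^j)=\rho_j^2$. At all other sites outside $R$, take $f=1$. The Gaussian distribution function identifies $\R$ with $(0,1)$ and preserves the variation of $f$. For each value of $\zeta$, apply Lemma~\ref{lm:mask} under this identification to obtain the entries $X_i^{(j)}$.

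Given $\zeta$, the joint law of the $X^{(j)}$ is within $o(1)$ of $\bigotimes_jN(0,L_jI_n)$, and these vectors are independent of the other two summands. Hence the law of $X$ is within $o(1)$ of $N(0,\sigma^2I_n)$, where
\[
\sigma^2=(a^2+44)\log n+\sum_jL_j\le(a^2+46)\log n.
\]

\emph{Step 3: the fake.} Condition on $\zeta$, on $R$ and on the entries $X_i^{(j)}$ with $(i,j)\in R$. Then $t$ is fixed and all remaining entries are independent. For each $i$ with $t_i\ne0$, select one entry:
\[
X_i^{\mathrm{small}}\ \text{ if }|t_i|\le a,\qquad
X_i^{(j)}\ \text{ if }|t_i|\in J_j,\qquad
X_i^{\mathrm{large}}\ \text{ if }|t_i|\in\zeta_i.
\]
By Lemma~\ref{lm:move}, the conditional law of this entry is $|t_i|$-movable with error $3n^{-2}$. Independently for each $i$, replace the entry by its partner in the exchangeable pair. Let $X'$ be the new sum.

The vector $X'$ has the same law as $X$. With probability at least $1-\delta/2-3/n$, we have $t\in\mT$ and $|X_i'-X_i|=|t_i|$ for all $i$. Since $\mT$ is unconditional, $X'-X$ then lies in a fixed finite subset of $\mT$. Changing $X$ and $X'$ on events of probability $o(1)$ makes both exactly Gaussian. This proves the first assertion.

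For the second, take $\delta=1/2$. If $\gamma_n(\mA)\ge0.9$, then
\[
\gamma_n(\mA-r\mT_0)\ge\Prob\{X'\in\mA,\ X'-X\in r\mT_0\}\ge0.4.
\]
So~\eqref{eq:detectable} fails for every $r\le c_{1/2}\we(\mT)/\sqrt{\log n}$. \qed

\subsection{Proof of Corollary~\ref{cor:sum}}

The set $\mT=\R^n\setminus(\mA+\mA)$ is unconditional, and we may assume that it is nonempty. Any two standard Gaussian vectors both lie in $\mA$ with probability at least $1/3$. On this event their difference lies in $\mA-\mA=\mA+\mA$. So the conclusion of Theorem~\ref{thm:main} fails for $r=1$ and $\delta=1/4$, and therefore $\we(\mT)<C\sqrt{\log n}$.

Choose a seminorm that is at least $1$ on $\mT$ and has $\E\|g\|\le C\sqrt{\log n}$. The set $\{\|x\|<2C\sqrt{\log n}\}$ has measure at least $1/2$ and lies in $2C\sqrt{\log n}\,(\mA+\mA)$.

For optimality, take Huang's region $\mA_r$ from~\eqref{eq:periodic} with $r=C/\sqrt{\log n}$. It is unconditional, and $\gamma_n(\mA_r)\ge0.9$ by~\cite{Huang}. A shift in $r\mQ_n$ changes the sign of every cosine, so $\mA_r+\mA_r$ misses $r\mQ_n$. Suppose that $L(\mA_r+\mA_r)$ contains a symmetric convex set of measure at least $1/2$. Fact~\ref{f:convex} gives $\we(Lr\mQ_n)\le C_0$. Since $\we(\mQ_n)=\sqrt{2/\pi}$, we get $L\ge c\sqrt{\log n}$. \qed

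\section{Phase-Invariant Sets: A Smaller Separation}\label{sec:complex}

We identify $\mathbb C^n$ with $\R^{2n}$, and the data remain standard Gaussian. Call $\mT\subset\mathbb C^n$ \emph{phase-invariant} if it is preserved when the coordinates are multiplied by arbitrary, possibly different, complex numbers of modulus one. In the plane, short steps have no parity obstruction, and Lemma~\ref{lm:select} alone gives a much smaller bound.

\begin{theorem}\label{thm:complex}
For $n\ge3$ and every nonempty phase-invariant set $\mT\subset\mathbb C^n$,
\[
\we(\mT)\le C\sqrt{\log\log n}\;r(\mT).
\]
\end{theorem}

\begin{proof}
Bounded $n$ is handled as before. The set $\mT_\R=\mT\cap\R^n$ is unconditional. Take a seminorm that is at least $1$ on $\mT_\R$ and average it over sign changes. Evaluating the result at $(|z_1|,\dots,|z_n|)$ gives a seminorm on $\mathbb C^n$ that is at least $1$ on $\mT$ and has at most twice the Gaussian mean. Hence $\we(\mT)\le2\we(\mT_\R)$.

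Put $a=\lceil4\sqrt{\log\log n}\rceil$. As in the proof of Theorem~\ref{thm:main}, it suffices to assume $\we(\mT_\R)>C_0$ and to couple two vectors with law $N(0,(1+a^2)I_{2n})$ whose difference lies in a finite subset of $\mT$ with probability at least $1/2$.

We use two moves of length exactly $s$. First, a rotation-invariant measure on $\{|z|\ge s/2\}$ is preserved when each $z$ is rotated through the angle $2\arcsin(s/(2|z|))$. Second, consider $N(0,a^2I_2)$ and $0<s\le a$. For $0<x<s/2$, its radial density at $x+s$ is at least $3/e>1$ times that at $x$. So the disc $\{|z|<s/2\}$ can be exchanged radially, by steps of length $s$, with part of the mass outside it. The remaining mass is moved by rotation.

Apply Lemma~\ref{lm:select} to $\mT_\R$ with $m=1$ and the intervals $(l,l+1]$, for integers $l$ with $a\le l\le2\sqrt{\log n}$. Use mutually exclusive labels with probabilities $w_l=2Ke^{-l^2/2}\log n$. Let $\nu_l$ be $\gamma_2$ conditioned on $|z|\ge(l+1)/2$. Then
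\[
\sum_lw_l\nu_l\le\Big(\sum_lw_le^{(l+1)^2/8}\Big)\gamma_2\le\tfrac12\gamma_2.
\]
So there is a standard Gaussian vector whose coordinates are independent given the labels, and have law $\nu_l$ wherever the label is $l$. Add to it an independent $N(0,a^2I_{2n})$ vector.

With probability at least $1/2$, some $t\in\mT_\R$ is compatible with the labels. Move coordinate $i$ by the distance $|t_i|$, in the first summand if $|t_i|>a$ and in the second otherwise. The law of the sum is unchanged. By phase invariance, the total displacement lies in $\mT$.

This displacement ranges over finitely many orbits of the torus, rather than over a finite set. Their union is a compact set $\mT_0\subset\mT$, which serves equally well. Indeed, by inner regularity an acceptance region may be replaced by a compact subset $\mA'$ of measure at least $0.8$. Then $\mA'-\mT_0$ is compact and has measure at least $0.3$.
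\end{proof}

\section{Summary}

For Gaussian data and every unconditional perturbation set, Theorem~\ref{thm:main} and the upper bound of~\cite{MPV} give
\[
\frac{c\,\we(\mT)}{\sqrt{\log n}}\le r(\mT)\le C\,\we(\mT).
\]
The left inequality is attained up to a constant by the hypercube. Thus the separation of~\cite{Huang} has the largest order possible in this class, whatever supports and magnitudes the tricks have and whatever test is used. For phase-invariant sets the loss is at most of order $\sqrt{\log\log n}$.

Both proofs let the adversary choose the direction of each coordinate separately, and we make no claim about origin-symmetric sets that lack this freedom. We have not determined the best constant in Theorem~\ref{thm:main}, nor whether the factor in Theorem~\ref{thm:complex} can be replaced by a constant.

\end{document}
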